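# BEATING THE NET: WHEN DOES ONE REGULARIZATION METHOD DOMINATE ANOTHER?

Claude

*Autonomous unpublished manuscript*

This paper asks when one optimally tuned family of shrinkage estimators does at least as well as another for *every* distribution of many normal means. We first consider methods that, like the elastic net, place tunable weights on finitely many fixed penalties. Such a method dominates one built from convex penalties with regular tails if and only if it contains it. Otherwise its regret is larger by an unbounded factor. In particular, no finite list of penalties can keep up with the lava estimator. We then consider multidimensional shrinkage estimators (MuSEs) in which each parameter shrinks on its own. To keep up with even one such convex penalty, a MuSE must penalize a large estimate $u$ by at least $(\tfrac12-o(1))\log^2|u|$. This rules out SCAD and the cubic net as replacements for the lasso. The bound is sharp, including its constant: it is attained by a new MuSE, the *slack net*, which dominates the elastic net without containing it.

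## 1. INTRODUCTION

Regularized estimators come in families. The researcher picks a method, and the data pick the tuning parameters. Abadie and Kasy (2019; hereafter AK19) show that, when there are many means to estimate, data-driven tuning of one parameter does about as well as an oracle. Vives-i-Bastida (2023; hereafter VB23) extends the analysis to MuSEs, which may have several parameters. Both papers therefore rank methods by their oracle-tuned integrated risk.

AK19 find that none of ridge, lasso, and pretest wins for all distributions of the means. VB23 proposes the cubic net, which replaces the soft threshold inside the elastic net (Zou and Hastie, 2005) by a cubic that rejoins the 45° line. In the simulations reported there, the cubic net outperforms the elastic net throughout, although it does not contain the elastic net as a special case. This raises our question. *Can a method beat the elastic net for every distribution of the means without containing it, and what must such a method look like?*

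Classical decision theory suggests that this should be easy. Admissible estimators of a normal mean are generalized Bayes, and hence analytic (Sacks, 1963; Brown, 1971), so each soft threshold can be improved. That argument treats one estimator at a time. It does not say whether the improvements can be assembled into a method of a given form.

Later comparisons leave this open too. Guo, Weng, and Maleki (2022) rank particular tuned estimators in particular signal-to-noise regimes. Celentano and Montanari (2022) study the gap between convex penalties and Bayes procedures. Chzhen, Hebiri, and Salmon (2019) and Liu (2026) give conditions under which refitting improves the lasso at a given tuning parameter. We know of no earlier result that restricts the form of a method dominating a tuned convex penalty for all distributions.

### 1.1. Contribution

First, we characterize domination among methods that add up fixed penalties with tunable weights. The only way to dominate is to contain. The dominated method may use any convex penalties with regular tails. The dominating one may use any finite number of penalties, convex or not.

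Second, we show that the monotonicity in the definition of a MuSE has a price. Fan and Li (2001) recommend that large observations be left essentially unshrunk. A MuSE whose parameters each shrink on their own cannot do this and also match the lasso. On average, it must shrink a large observation $x$ by at least $(\log x)/x$.

Third, we construct a MuSE that attains this bound and dominates the elastic net.

### 1.2. Theoretical Approach

Both necessary conditions follow from one fact. A lightly weighted convex penalty gives an estimator so close to a Bayes rule that any competitor must copy it to first order. The use of increasingly diffuse priors goes back to Blyth (1951). We correct the prior for Gaussian smoothing in the spirit of Kruijer, Rousseau, and van der Vaart (2010), and add a second correction that absorbs the kinks of the penalty.

Our construction also borrows two ideas. One is to improve a nonsmooth estimator by a small oscillating perturbation (Shao and Strawderman, 1994). The other is to treat risk domination as a differential inequality (Brown, 1988). The work lies in obtaining a gain with the best possible exponent and in keeping the result monotone in the tuning parameters.

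### 1.3. Overview

Section 2 gives the definitions, and Section 3 states the necessary conditions. Section 4 applies them to the estimators in VB23. Section 5 presents the slack net, and Section 6 concludes. The Appendix contains the proofs.

## 2. SETUP

We observe independent $X_i\sim N(\mu_i,1)$, with the $\mu_i$ drawn from a distribution $\pi$ that has a finite fourth moment. Estimators act componentwise, so we drop the index $i$. The standard normal density is $\phi$, and $*$ denotes convolution.

### 2.1. MuSEs and Additive Nets

**Definition 1** (MuSE). Following VB23, a MuSE is a family of estimators $m(x,\boldsymbol\lambda)$, $\boldsymbol\lambda\in[0,\infty]^k$, such that $m(x,\mathbf 0)=x$ and $m(x,\boldsymbol\lambda)$ moves monotonically from $x$ toward its limit $0$ as the components of $\boldsymbol\lambda$ increase. We call it *proper* if, for each $\boldsymbol\lambda\ne\mathbf 0$, we have $m(x,\boldsymbol\lambda)\neq x$ on a set of positive measure.

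Write $\eta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ for the lasso. The elastic net and the cubic net are the proper MuSEs

$$
m_{\rm EN}(x,\boldsymbol\lambda)=\frac{\eta_{\lambda_1}(x)}{1+\lambda_2},\qquad
m_{\rm CN}(x,\boldsymbol\lambda)=\frac{x\min\{1,x^2/\lambda_1^2\}}{1+\lambda_2}.
$$

A *penalty* is an even, lower semicontinuous function $P:\mathbb R\to[0,\infty)$ that vanishes at zero and is nondecreasing on $[0,\infty)$. Let $m_P(x)$ be a minimizer in

$$
B_P(x)=\min_{u\in\mathbb R}\left\{\tfrac12(x-u)^2+P(u)\right\}.
$$

The function $x^2/2-B_P(x)$ is convex and has $m_P(x)$ as a subgradient. Hence $m_P$ is unique outside a countable set, and

$$
\int_0^y (x-m_P(x))\,dx=B_P(y)\le P(y). \tag{1}
$$

**Definition 2** (Additive net). The additive net generated by penalties $\rho_1,\dots,\rho_k$ is

$$
\mathcal N(\rho_1,\dots,\rho_k)=\{m_P: P=\lambda_1\rho_1+\dots+\lambda_k\rho_k,\ \boldsymbol\lambda\in[0,\infty)^k\}.
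$$

The lasso is $\mathcal N(|u|)$, and the elastic net is $\mathcal N(|u|,u^2/2)$.

**Definition 3** (Regular penalty). A penalty $\rho$ is regular if it is convex and, for some $R\ge1$, it is positive and infinitely differentiable on $[R,\infty)$, with

$$
|\rho^{(j)}(u)|\le C_j\,\rho(u)/u^j\qquad\text{for all } u\ge R,\ j\ge1 .
$$

Apart from convexity, this restricts only the tails. Regular penalties include $|u|^q$ for every $q\ge1$, $\log\cosh u$, and every nonzero convex penalty with finitely many polynomial pieces, such as Huber's. Positive combinations of regular penalties are regular.

### 2.2. Measuring Risk

Let $r(m,\mu)=\mathbb E_\mu(m(X)-\mu)^2$, and let $\bar r_\pi(m)=\int r(m,\mu)\,d\pi(\mu)$ be the integrated risk. Write $b(x)=x-m(x)$ for the shrinkage. For Lipschitz $m$, Stein's (1981) identity gives

$$
r(m,\mu)=1+\mathbb E_\mu\left[b(X)^2-2b'(X)\right]. \tag{2}
$$

Let $f_\pi=\pi*\phi$. The posterior mean is $\delta_\pi(x)=x+f_\pi'(x)/f_\pi(x)$ (Robbins, 1956), and we denote its integrated risk by $\bar r_\pi^*$. For every estimator $m$,

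$$
\bar r_\pi(m)-\bar r^*_\pi=\int(m-\delta_\pi)^2f_\pi\,dx=\int\frac{(f_\pi'+bf_\pi)^2}{f_\pi}\,dx. \tag{3}
$$

### 2.3. Comparing Optimally Tuned Methods

A *method* $\mathcal M$ is any set of estimators. Its regret under oracle tuning is

$$
\operatorname{Reg}_\pi(\mathcal M)=\inf_{m\in\mathcal M}\bar r_\pi(m)-\bar r_\pi^* .
$$

**Definition 4** (Domination). A method $\mathcal M$ is *competitive* with $\mathcal M'$ if there is a constant $C_0\ge 1$ such that $\operatorname{Reg}_\pi(\mathcal M)\le C_0\operatorname{Reg}_\pi(\mathcal M')$ for every $\pi$. It *dominates* $\mathcal M'$ if this holds with $C_0=1$.

Each method is tuned separately for each $\pi$. Our necessary conditions assume only competitiveness. When one of them fails, there are distributions under which $\mathcal M'$ has strictly smaller risk, and smaller regret by any prescribed factor.

## 3. THEORETICAL RESULTS

Theorem 1 is the basic tool. Theorem 2 applies it on bounded sets of observations, and Theorem 3 applies it in the tails.

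### 3.1. Tangency

For small $t$, the estimator $m_{t\rho}$ moves a fixed observation by an amount of order $t$. A competitor must reproduce this movement with an error of smaller order.

**THEOREM 1** (Tangency). *Let $\rho$ be regular, and let $\mathcal M$ be any method that is competitive with $\mathcal N(\rho)$. Then, as $t\downarrow0$,*

$$
\inf_{m\in\mathcal M}\int_{\mathbb R}\big(m(x)-m_{t\rho}(x)\big)^2e^{-B_{t\rho}(x)}\,dx=o(t^2).
$$

The weight $e^{-B_{t\rho}}$ is not normalized, and it tends to one at every point. The theorem thus bounds the total squared discrepancy over a window whose width tends to infinity.

### 3.2. Rigidity of Additive Nets

**THEOREM 2** (Domination is containment).

*(i) Let $\rho$ be regular and let $\mathcal P$ be any set of penalties. If $\{m_P:P\in\mathcal P\}$ is competitive with $\mathcal N(\rho)$, then there are $P_t\in\mathcal P$ such that $P_t/t\to\rho$ pointwise as $t\downarrow0$.*

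*(ii) Let $\mathcal A=\mathcal N(P_1,\dots,P_k)$ for arbitrary penalties $P_j$, and let $\mathcal B=\mathcal N(\rho_1,\dots,\rho_l)$ for regular penalties $\rho_i$. The following are equivalent:*

- *(a) $\mathcal A$ dominates $\mathcal B$;*
- *(b) $\mathcal A$ is competitive with $\mathcal B$;*
- *(c) each $\rho_i$ is a nonnegative linear combination of $P_1,\dots,P_k$.*

So the absence of a universal winner, which AK19 observe for three methods, holds among all additive nets of regular penalties. Any two such nets are either nested or incomparable.

The theorem also shows that the $\ell_1$ penalty cannot be replaced. Although every soft threshold is inadmissible, no finite set of penalties that are differentiable at zero generates a net competitive with the lasso.

### 3.3. The Price of Monotonicity

A MuSE need not be additive, because the shape of its penalty may change with $\boldsymbol\lambda$. Monotonicity still limits how flat that shape can be.

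**THEOREM 3** (Log-squared bound). *Let $h(x,\boldsymbol\lambda)$ be a proper MuSE with $k$ parameters. Suppose that one of the following holds:*

*(i) it is competitive with $\mathcal N(\rho)$ for some regular $\rho$; or*

*(ii) after a freely tuned ridge factor is attached, the method $\{c\,h(\cdot,\boldsymbol\lambda):c\in[0,1],\ \boldsymbol\lambda\in[0,\infty]^k\}$ is competitive with the lasso.*

*Then, for every $\boldsymbol\lambda\in(0,\infty)^k$,*

$$
\liminf_{y\to\infty}\ \frac{1}{\log^2y}\int_0^y\big(x-h(x,\boldsymbol\lambda)\big)\,dx\ \ge\ \frac12 . \tag{4}
$$

*In particular, if $h(\cdot,\boldsymbol\lambda)=m_P$ for a penalty $P$, then $\liminf_{u\to\infty}P(u)/\log^2u\ge\tfrac12$.*

The intuition is clearest for the lasso. By Theorem 1, for each small $t$ some member of the family must shrink by about $t$ all the way out to $x\approx t^{-1}\log(1/t)$. This member is only lightly regularized. Every more heavily regularized member inherits its shrinkage, for all small $t$ at once. Solving for $t$ in terms of $x$ gives $(\log x)/x$.

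Properness cannot be dropped. Consider firm thresholding, the estimator of the MCP penalty (Zhang, 2010), with thresholds $\lambda_1$ and $\lambda_1(1+\lambda_2)$. It leaves large observations untouched, yet it dominates the lasso trivially, because it tends to the lasso as $\lambda_2\to\infty$. Its second parameter does nothing when $\lambda_1=0$.

## 4. COMPARING ELASTIC NET, LAVA, AND CUBIC NET

### 4.1. Arbitrary Distributions

The lava estimator (Chernozhukov, Hansen, and Liao, 2017) has only two parameters, but no number of additive penalties can substitute for them.

**COROLLARY 1.** *No additive net is competitive with lava. Conversely, lava is not competitive with the elastic net.*

Theorem 3 covers the usual bias-reducing methods. The integral in (4) is bounded for pretest, for SCAD and MCP with a fixed shape parameter, and for the cubic net with $\lambda_2=0$. It grows like $\log y$ for the adaptive lasso with unit exponent (Zou, 2006). None of these methods is competitive with any regular penalty. None becomes competitive with the lasso when a ridge factor is attached. In particular, the full cubic net is not competitive with the lasso or the elastic net.

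The same conclusions hold for the penalties $\log(1+\lambda|u|)$. These pass the test of Theorem 2(i) for the lasso, so here the tail condition is needed.

### 4.2. Spike and Normal Process

For the cubic net, the failure already occurs in the spike and normal model of AK19 and VB23. It affects the risk itself, not only the regret.

**PROPOSITION 1.** *Let $\mu=0$ with probability $1-\varepsilon$, and let $\mu\sim N(\varepsilon^{-1/6},1)$ otherwise. For all small $\varepsilon$,*

$$
\inf_{\boldsymbol\lambda}\bar r_\pi(m_{\rm CN}(\cdot,\boldsymbol\lambda))\ge\frac{\varepsilon^{2/3}}{60},
\qquad
\inf_\lambda\bar r_\pi(\eta_\lambda)\le2\varepsilon\left(1+\log\frac1\varepsilon\right).
$$

These distributions are sparser than those simulated in VB23. The proposition is compatible with those simulations, but shows that their ranking does not extend to all sparsity levels.

## 5. THE SLACK NET

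We now show that the elastic net can be beaten by a MuSE with the same structure as the cubic net, namely a one-parameter rule times a ridge factor. The rule can be as flat as Theorem 3 allows.

**THEOREM 4** (Attainment). *There are a proper one-parameter MuSE $h(x,\lambda)$ and a function $S>0$ on $(0,\infty)$ with the following properties.*

*(i) For $0<\lambda<\infty$, the estimator $h(\cdot,\lambda)$ is odd and Lipschitz, vanishes exactly on $[-\lambda,\lambda]$, and equals $m_{P_\lambda}$ for a penalty $P_\lambda$.*

*(ii) For $0<\lambda<\infty$, as $x\to\infty$ and $u\to\infty$,*

$$
x-h(x,\lambda)\sim\frac{\log x}{x},\qquad P_\lambda(u)\sim\frac12\log^2u .
$$

*(iii) The slack net $m_{\rm SN}(x,\boldsymbol\lambda)=h(x,\lambda_1)/(1+\lambda_2)$ satisfies*

$$
r(m_{\rm SN}(\cdot,\boldsymbol\lambda),\mu)\le r(m_{\rm EN}(\cdot,\boldsymbol\lambda),\mu)-\frac{S(\lambda_1)}{(1+\lambda_2)^2}
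$$

*for all $\mu\in\mathbb R$, $0<\lambda_1<\infty$, and $0\le\lambda_2<\infty$.*

At $\lambda_1=0$ both nets reduce to ridge. Hence the slack net dominates the elastic net, the lasso, and ridge, and it sets the same components to zero as the elastic net. Taking $\lambda_2=0$ shows that $h$ dominates the lasso, so the constant $\tfrac12$ in Theorem 3 is the best possible under either hypothesis.

The risk of $h(\cdot,\lambda)$ tends to $1$ as $|\mu|\to\infty$, against $1+\lambda^2$ for the lasso. The gain $S$ that we guarantee uniformly in $\mu$ is very small, however. The construction identifies what is possible, and we have not optimized it for applied use.

## 6. CONCLUSION

A method can beat the elastic net for every distribution of the means without containing it, but only in restricted ways. It cannot be obtained by weighting finitely many fixed penalties. It must imitate the elastic net when regularization is light. If it is a proper MuSE, possibly with a ridge factor, its penalties must grow at least like $\tfrac12\log^2|u|$, and this growth suffices.

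All of these statements concern oracle-tuned risks. The distributions used to prove Theorem 1 have all moments finite, but they become increasingly diffuse, and the regrets involved become small. Domination over a class with a fixed moment bound is a weaker requirement, which we do not characterize. We also do not know the best tail bound for convex penalties other than those of the lasso and ridge.

## APPENDIX

### A.1. Proof of Theorem 1

Write $m_t=m_{t\rho}$, $B_t=B_{t\rho}$, and $b_t(x)=x-m_t(x)$. Throughout, $t$ is small, and constants $C$ do not depend on $t$ or $x$.

Let $\psi$ be the right derivative of $\rho$ on $(0,\infty)$, extended to an odd function. Fix an integer $N\ge\max\{2,C_1\}$. Convexity and Definition 3 give, for $v\ge u\ge R$,

$$
\frac vu\le\frac{\rho(v)}{\rho(u)}\le\Big(\frac vu\Big)^N,\qquad \frac{\rho(u)}u\le\psi(u)\le N\frac{\rho(u)}u. \tag{A.1}
$$

Since $\rho$ is convex, $b_t$ is odd and nondecreasing, and $b_t(x)$ is a subgradient of $t\rho$ at $m_t(x)$. Hence $|b_t|\le t|\psi|$, and $b_t/t\to\psi$ almost everywhere.

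**Step 1: A target density.** Define $y=y(t)>0$ by $t\rho(y)=\log^2t$. By (A.1), we have $t^{-1/N}\le y\le t^{-2}$ and $t\psi(y)\to0$. Put

$$
\beta(x)=\operatorname{sgn}(x)\,b_t(\min\{|x|,y\}),\qquad F(x)=\exp\Big(-\int_0^x\beta\Big).
$$

Then $\|\beta\|_\infty\le t\psi(y)\to0$, and we may assume $t\psi(y)\le1$. It follows that $e^{-|x|}\le F(x)\le1$ and $F(x-z)\le e^{|z|}F(x)$, and that $F\to1$ pointwise. Moreover $F\ge e^{-B_t}$, with equality on $[-y,y]$.

For $2R\le x\le y$, the point $u=m_t(x)$ lies in $[x/2,x]$. Therefore

$$
-\log F(x)=B_t(x)\ge t\rho(u)\ge2^{-N}t\rho(x). \tag{A.2}
$$

**Step 2: Derivative bounds.** For $2R\le x\le y$, we have $b_t(x)=t\psi(u)$ and $d/dx=(1+t\psi'(u))^{-1}d/du$. By induction, $b_t^{(j)}(x)$ is a fixed linear combination of terms

$$
(1+t\psi'(u))^{-n}\prod_{i=1}^s t\psi^{(j_i)}(u),\qquad n\ge0,\quad s\ge1,\quad \sum_i j_i=j+s-1 .
$$

Each term is at most $C\,t\rho(x)x^{-j-1}(t\rho(x)/x^2)^{s-1}$ in absolute value. Since $t\rho(x)/x\le t\psi(y)\le1$, we obtain $|b_t^{(j)}(x)|\le C\,t\rho(x)x^{-j-1}$ for $j\le N$. Repeated differentiation of $F'=-b_tF$ then gives

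$$
|F^{(j)}(x)|\le C\,t\rho(x)\,(1+t\rho(x))^{j-1}x^{-j}F(x),\qquad 1\le j\le N+1,\quad 2R\le x<y. \tag{A.3}
$$

**Step 3: Undoing the Gaussian smoothing.** Choose $\alpha_0,\dots,\alpha_{N-1}$ so that $L(z)=\sum_i\alpha_i\phi(z-i)$ integrates to one and has vanishing moments of orders $1,\dots,N-1$. This is possible because $\int z^j\phi(z-i)\,dz$ is a monic polynomial of degree $j$ in $i$, so the linear system has a Vandermonde determinant. Define

$$
D(x)=(F*L)'(x)+\beta(x)(F*L)(x)=\int L(z)H_x(z)\,dz,
$$

where

$$
H_x(z)=F'(x-z)+\beta(x)F(x-z)=(\beta(x)-\beta(x-z))F(x-z).
$$

We have $|H_x(z)|\le2t\psi(|x|+|z|)$. By dominated convergence, $D/t\to d:=\psi-\psi*L$ almost everywhere. We claim that

$$
\frac{|D(x)|}{t\sqrt{F(x)}}\le\frac C{1+|x|}\qquad\text{for }|x|\le y/2. \tag{A.4}
$$

For $|x|\le4R$, this follows from the bound on $H_x$ just given. Now let $4R\le x\le y/2$; negative $x$ is handled in the same way with $L$ reflected. Put

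$$
Q(x)=t\rho(x)(1+t\rho(x))^NF(x)/x .
$$

For $|z|\le x/2$ and $0\le j\le N$, (A.1) and (A.3) give $|H_x^{(j)}(z)|\le CQ(x)x^{-j}e^{|z|}$. For $|z|>x/2$, (A.1) gives

$$
|H_x(z)|\le2t\psi(3|z|)e^{|z|}F(x)\le CQ(x)(|z|/x)^Ne^{|z|}.
$$

Hence, for all $z$, $H_x(z)$ differs from its Taylor polynomial of degree $N-1$ at zero by at most $CQ(x)(|z|/x)^Ne^{|z|}$. That polynomial integrates to zero against $L$, because $H_x(0)=0$. Thus $|D(x)|\le CQ(x)x^{-N}$. Finally, $\rho(x)x^{-N}$ is bounded by (A.1), and $(1+t\rho(x))^N\sqrt{F(x)}$ is bounded by (A.2). This proves (A.4).

By dominated convergence, $d\in L^2(\mathbb R)$ and

$$
\mathbb 1(|x|\le y/2)\,\frac{D}{t\sqrt F}\to d\quad\text{in }L^2(\mathbb R). \tag{A.5}
$$

**Step 4: The prior.** The functions $U'*\phi$, with $U$ smooth and compactly supported, are dense in $L^2(\mathbb R)$. Indeed, if $g$ is orthogonal to all of them, then $g*\phi$ is constant and square integrable, so $g=0$. Fix $\varepsilon>0$, and choose such a $U$ with $\|d-U'*\phi\|_2^2<\varepsilon$. Put

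$$
p(\mu)=\sum_i\alpha_iF(\mu-i)-tU(\mu),\qquad f=p*\phi=F*L-t\,U*\phi .
$$

Recall that $\sum_i\alpha_i=1$, $\|\beta\|_\infty\to0$, and $F\ge e^{-|x|}$. It follows that $p/F\to1$ and $f/F\to1$ uniformly on $\mathbb R$, and that $|f'|\le CF$. For small $t$, therefore, $p$ is positive and has exponential tails. Let $Z=\int p$, and let $\pi$ have density $p/Z$. By (3),

$$
Z\,\big(\bar r_\pi(m_t)-\bar r^*_\pi\big)=\int\frac{(f'+b_tf)^2}{f}\,dx .
$$

On $|x|\le y/2$, we have $f'+b_tf=D-t\,U'*\phi-t\beta\,(U*\phi)$. By (A.5), this region contributes $t^2(\|d-U'*\phi\|_2^2+o(1))$.

On $|x|>y/2$, the integrand is at most $C(1+x^2)F(x)$, since $|b_t(x)|\le|x|$. The function $-\log F$ is even and convex, and it vanishes at zero. By (A.1) and (A.2), it is at least $4^{-N}\log^2t$ at $y/2$. So this region contributes at most $Cy^3\exp(-4^{-N}\log^2t)=o(t^2)$.

We conclude that $\bar r_\pi(m_t)-\bar r_\pi^*<\varepsilon t^2/Z$ for all small $t$.

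**Step 5: Comparison.** By competitiveness, some $m\in\mathcal M$ satisfies $\bar r_\pi(m)-\bar r^*_\pi<C_0\varepsilon t^2/Z$. The triangle inequality in $L^2(f)$ and (3) give

$$
\int(m-m_t)^2f\,dx\le(1+\sqrt{C_0})^2\varepsilon t^2 .
$$

For small $t$, we have $f\ge F/2\ge e^{-B_t}/2$. Since $\varepsilon$ was arbitrary, the theorem follows. □

### A.2. Proof of Theorem 2

(i) By Theorem 1, there are $P_t\in\mathcal P$ such that $\int_0^y|m_{P_t}-m_t|\,dx=o(t)$ for every fixed $y\ge0$. Also $t\rho(m_t(y))\le B_t(y)\le t\rho(y)$ and $m_t(y)\to y$. Hence, by (1),

$$
B_{P_t}(y)/t\to\rho(y).
$$

Since $P_t\ge B_{P_t}$, we get $\liminf P_t(y)/t\ge\rho(y)$.

For the reverse inequality, take $z>y$. We have $(z-m_{P_t}(z))^2\le2B_{P_t}(z)\to0$, so $m_{P_t}(z)\ge y$ for small $t$. Then $P_t(y)\le P_t(m_{P_t}(z))\le B_{P_t}(z)$. This gives $\limsup P_t(y)/t\le\rho(z)$, and we let $z\downarrow y$.

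(ii) Condition (c) implies $\mathcal B\subseteq\mathcal A$ and hence (a), which implies (b). Under (b), $\mathcal A$ is competitive with each $\mathcal N(\rho_i)\subseteq\mathcal B$. By part (i), $\rho_i$ is a pointwise limit of elements of the cone generated by $P_1,\dots,P_k$. A finite-dimensional space of functions is closed under pointwise limits, and so is a finitely generated cone within it. This gives (c). □

### A.3. Proof of Theorem 3

**Under hypothesis (i).** By Theorem 1, for each small $t$ there is a $\boldsymbol\lambda(t)$ such that $h_t=h(\cdot,\boldsymbol\lambda(t))$ satisfies

$$
\int(h_t-m_t)^2e^{-B_t}\,dx\le t^2. \tag{A.6}
$$

In particular, $h_t$ tends to the identity in $L^2$ on every bounded interval.

Fix $\boldsymbol\lambda\in(0,\infty)^k$, and let $b(x)=x-h(x,\boldsymbol\lambda)$. If $\lambda_j(t)\ge\lambda_j$, then monotonicity gives $|x-h_t(x)|\ge|x-h(x,\lambda_j\boldsymbol e_j)|$, where $\boldsymbol e_j$ is the $j$th unit vector. By properness, this cannot happen along a sequence $t\to0$. Thus $\boldsymbol\lambda(t)\le\boldsymbol\lambda$ componentwise for small $t$, and

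$$
b(x)\ge x-h_t(x)\qquad\text{for all }x\ge0. \tag{A.7}
$$

Fix $\theta\in(0,1)$ and $a>1$. The map $t\mapsto B_t(y)$ is continuous, vanishes at $t=0$, and is at least $\min\{y^2/8,\ t\rho(y/2)\}$. So for large $y$ we can choose $t$ with

$$
B_t(y)=\theta\log y,\qquad t\le\frac{\theta\log y}{\rho(y/2)}=O\Big(\frac{\log y}y\Big).
$$

By (A.6) and the Cauchy–Schwarz inequality,

$$
\int_0^y|h_t-m_t|\,dx\le t\,y^{(1+\theta)/2}\to0\qquad\text{as }y\to\infty.
$$

The function $B_t$ is convex with $B_t(0)=0$, so $B_t(y/a)\le B_t(y)/a$. Combining these facts with (A.7) and (1), we obtain

$$
\int_{y/a}^yb\,dx\ge B_t(y)-B_t(y/a)-o(1)\ge\theta(1-1/a)\log y-o(1).
$$

Sum this inequality over $y=a^n$. Since $b\ge0$ on $[0,\infty)$, the lower limit in (4) is at least

$$
\frac\theta2\cdot\frac{1-1/a}{\log a}.
$$

Letting $\theta\uparrow1$ and $a\downarrow1$ proves (4). The statement about $P$ follows from (1).

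**Under hypothesis (ii).** We show that $h$ is competitive with the lasso even without the ridge factor, so that hypothesis (i) holds.

Fix $\pi$ and $t<\infty$. Let $\pi_\varepsilon$ be the mixture that gives weight $1-\varepsilon$ to $\pi$ and weight $\varepsilon$ to the point $1/\varepsilon$. The risk of $\eta_t$ is bounded, so $\bar r_{\pi_\varepsilon}(\eta_t)\to\bar r_\pi(\eta_t)$ as $\varepsilon\to0$. Also $\bar r^*_{\pi_\varepsilon}\ge(1-\varepsilon)\bar r_\pi^*$. Hence there are $c_\varepsilon\in[0,1]$ and members $h_\varepsilon$ of the MuSE with

$$
\bar r_{\pi_\varepsilon}(c_\varepsilon h_\varepsilon)\le C_0\bar r_\pi(\eta_t)-(C_0-1)\bar r_\pi^*+o(1). \tag{A.8}
$$

Since $|h_\varepsilon(x)|\le|x|$, the squared bias at $\mu=1/\varepsilon$ contributes at least $\varepsilon\,((1-c_\varepsilon)/\varepsilon-1)_+^2$ to the left side. This forces $c_\varepsilon\to1$. By the triangle inequality,

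$$
\bar r_\pi(h_\varepsilon)^{1/2}\le\Big(\frac{\bar r_{\pi_\varepsilon}(c_\varepsilon h_\varepsilon)}{1-\varepsilon}\Big)^{1/2}+(1-c_\varepsilon)(\mathbb E_\pi X^2)^{1/2}.
$$

Together with (A.8), this shows that the regret of the MuSE under $\pi$ is at most $C_0(\bar r_\pi(\eta_t)-\bar r_\pi^*)$. Now take the infimum over $t$. □

### A.4. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Minimizing over the split into a sparse and a dense part shows that lava consists of the estimators $m_P$ with Huber penalties

$$
P(u)=\int_0^{|u|}\min\{\alpha z,\beta\}\,dz .
$$

So lava contains $\mathcal N(P)$ for every such $P$ with $0<\alpha,\beta<\infty$. These penalties are regular, and those with distinct knots $\beta/\alpha$ are linearly independent. No finitely generated cone contains them all, so Theorem 2(ii) gives the first claim.

Positive multiples of Huber penalties are Huber penalties. Given a pointwise convergent sequence of them, pass to a subsequence along which $(\alpha,\beta)$ converges in $[0,\infty]^2$. A finite limit must then be a Huber penalty, a multiple of $|u|$, or a multiple of $u^2$. The regular penalty $|u|+u^2$ is none of these, so Theorem 2(i) gives the second claim. □

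**Proposition 1.** Let $\mu_0=\varepsilon^{-1/6}$, and let $m$ be any cubic net estimator. Then $|m(x)|\le m(1)(1+|x|^3)$ for all $x$, and $|m(x)|\ge m(1)$ for $|x|\ge1$.

Suppose that $m(1)\le1/(4\mu_0^2)$. Under the normal component $X\sim N(\mu_0,2)$, so for small $\varepsilon$ we have $\mathbb E\,m(X)\le2m(1)\mu_0^3\le\mu_0/2$. This component then contributes at least $\varepsilon\mu_0^2/4=\varepsilon^{2/3}/4$ to the risk.

If instead $m(1)>1/(4\mu_0^2)$, the spike contributes at least

$$
\frac{(1-\varepsilon)\Pr_0(|X|\ge1)}{16\mu_0^4}\ge\frac{\varepsilon^{2/3}}{60}.
$$

For the lasso, $r(\eta_\lambda,0)=2\int_0^\infty z^2\phi(z+\lambda)\,dz\le e^{-\lambda^2/2}$, and (2) gives $r(\eta_\lambda,\mu)\le1+\lambda^2$. Take $\lambda^2=2\log(1/\varepsilon)$. □

### A.5. Lemma 1

The proof of Theorem 4 uses two lemmas. The first provides a function supported away from zero that, after Gaussian smoothing, looks like a point mass at zero. It is a one-sided version of the Legendre construction of higher-order kernels (Tsybakov, 2009).

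**LEMMA 1.** *For $a\ge1$ and $\tau\in(0,1)$, there is a Lipschitz function $K$, vanishing outside $[a,a+1]$, with*

$$
\|K*\phi-\phi\|_\infty\le\tau,\qquad\|K*\phi'-\phi'\|_\infty\le\tau .
$$

*For fixed $a$, it can be chosen so that $\log(1+\|K'\|_\infty)=o(\log(1/\tau))$ as $\tau\to0$.*

**Proof.** Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[a,a+1]$. On this interval, set $K(a)=0$ and

$$
K'=-\sum_{j=0}^n p_j'(0)\,p_j .
$$

Then $\int_a^{a+1}K'Q=-Q'(0)$ for every polynomial $Q$ of degree at most $n$. Taking $Q=1$ gives $K(a+1)=0$. Integration by parts then gives $\int KQ=Q(0)$ for every polynomial $Q$ of degree at most $n-1$.

Both $|p_j'(0)|$ and $\sup_{[a,a+1]}|p_j|$ grow at most exponentially in $j$. Hence $\|K\|_\infty\le\|K'\|_\infty\le C_a^n$. Fourier inversion gives $\|\phi^{(j)}\|_\infty\le\sqrt{j!}$. Expanding $x\mapsto\phi^{(i)}(\mu-x)$ at $x=0$, we find for $i=0,1$ that

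$$
\|K*\phi^{(i)}-\phi^{(i)}\|_\infty\le C_a^n(a+1)^n\frac{\sqrt{(n+1)!}}{n!}=\exp\big(-\tfrac12n\log n+O(n)\big).
$$

The smallest $n\ge1$ that makes this bound at most $\tau$ is $o(\log(1/\tau))$. □

### A.6. Lemma 2

The exponent in part (iv) below determines the constant in Theorem 4(ii).

**LEMMA 2.** *For $t>0$, let $a=\max\{1,2t\}$. There are an odd Lipschitz function $g_t$ and a number $\gamma_t>0$ such that:*

*(i) $g_t=0$ on $[0,a]$, $g_t=\gamma_t$ on $[a+1,\infty)$, and $\|g_t\|_\infty\le\|g_t'\|_\infty\le\min\{1,t\}/8$;*

*(ii) $\mu\,\mathbb E_\mu g_t(X)\ge0$ for all $\mu$;*

*(iii) $r(\eta_\lambda+g_t,\mu)\le r(\eta_\lambda,\mu)-t\gamma_t/4$ for all $\mu$ and all $\lambda\in[t/2,2t]$;*

*(iv) $\gamma_t=t^{2+o(1)}$ as $t\to0$.*

**Proof.** By symmetry, it suffices to consider $\mu\ge0$. Put

$$
w=\frac t{4(4+t)},\qquad \mu_1=a+1+\sqrt{2\log(1/w)},\qquad V=2(a+1)e^{(a+1)\mu_1}.
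$$

Let $W(\mu)=\Pr_\mu(|X|\le a+1)$. For $\mu\ge\mu_1$, we have $W(\mu)\le w$. For $0\le\mu\le\mu_1$, the inequality $\phi(x-\mu)\le e^{x\mu}\phi(\mu)$ gives $W(\mu)\le V\phi(\mu)$. Thus

$$
W(\mu)\le w+V\phi(\mu). \tag{A.9}
$$

Next, let $c_a=\min_{0\le\mu\le1}\Pr_\mu(a<|X|<a+1)$, and set

$$
\theta=\frac t{(4+t)V},\qquad\tau=\theta\min\Big\{\frac t{16(1+2t)},\ \frac{c_a}2\Big\}.
$$

Take $K$ from Lemma 1, and put $J=1+\|K'\|_\infty$, $M=\theta/J^2$, and $\gamma=\gamma_t=\theta M=M^2J^2$. With the ramp $q(x)=\min\{(x-a)_+,1\}$, define

$$
g_t(x)=\operatorname{sgn}(x)\,\big(MK(|x|)+\gamma\,q(|x|)\big).
$$

*Part (i).* We have $\|g_t'\|_\infty\le MJ\le\theta\le\min\{1,t\}/8$. The other claims are immediate.

*Part (iv).* As $t\to0$, we have $a=1$ and $V=t^{-o(1)}$. Hence $\theta=t^{1+o(1)}$ and $\tau=t^{2+o(1)}$. Lemma 1 gives $J=t^{-o(1)}$, so $\gamma=\theta^2/J^2=t^{2+o(1)}$.

*Part (ii).* Since $\phi$ is even, Lemma 1 shows that

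$$
\mathbb E_\mu[\operatorname{sgn}(X)K(|X|)]=(K*\phi)(\mu)-(K*\phi)(-\mu)
$$

and its derivative in $\mu$ are both at most $2\tau$ in absolute value. This expectation vanishes at $\mu=0$, so it is at least $-2\tau\min\{\mu,1\}$. The corresponding expectation for $q$ also vanishes at zero, and it has derivative $\Pr_\mu(a<|X|<a+1)$. Therefore

$$
\mathbb E_\mu g_t(X)\ge M(\theta c_a-2\tau)\min\{\mu,1\}\ge0 .
$$

*Part (iii).* Because $g_t$ vanishes on $[-\lambda,\lambda]$, identity (2) gives

$$
\Delta:=r(\eta_\lambda+g_t,\mu)-r(\eta_\lambda,\mu)=\mathbb E_\mu\big[2g_t'(X)-2\lambda g_t(|X|)+g_t(X)^2\big].
$$

Lemma 1 and the definitions yield

$$
\begin{aligned}
\mathbb E_\mu g_t'(X)&\le2M\tau+\gamma W(\mu),\\
\mathbb E_\mu g_t(|X|)&\ge2M\phi(\mu)-2M\tau+\gamma(1-W(\mu)),\\
\mathbb E_\mu g_t(X)^2&\le2\gamma W(\mu)+2\gamma^2 .
\end{aligned}
$$

Using $t/2\le\lambda\le2t$ and then (A.9), we obtain

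$$
\frac\Delta\gamma\le-t+\frac{4\tau(1+2t)}\theta+2\gamma+(4+t)w+\Big((4+t)V-\frac{2t}\theta\Big)\phi(\mu).
$$

The last term is negative, and each of the three terms before it is at most $t/4$. Hence $\Delta\le-t\gamma/4$. □

### A.7. Proof of Theorem 4

**Step 1: A monotone family with a uniform gain.** At the points $t=2^j$, $j\in\mathbb Z$, set

$$
G_t=g_t,\qquad \Gamma(t)=\gamma_t,\qquad S(t)=t\gamma_t/8 .
$$

Extend $G_\lambda$, $\Gamma(\lambda)$, and $S(\lambda)$ to all $\lambda>0$ by linear interpolation in $\lambda$, and put $u_\lambda=\eta_\lambda+G_\lambda$. For $\lambda\in[t,2t]$, Lemma 2(iii) applies to both $g_t$ and $g_{2t}$. Since risk is convex in the estimator,

$$
r(u_\lambda,\mu)\le r(\eta_\lambda,\mu)-2S(\lambda),\qquad \mu\,\mathbb E_\mu[u_\lambda-\eta_\lambda]\ge0. \tag{A.10}
$$

For $\lambda\in[t,2t]$, Lemma 2(i) shows that $G_\lambda$ vanishes on $[0,2t]$ and that

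$$
|G_\lambda|\le\lambda/8,\qquad|\partial_xG_\lambda|\le1/8,\qquad|\partial_\lambda G_\lambda|\le3/8 .
$$

Thus $u_\lambda$ is zero on $[0,\lambda]$ and strictly increasing on $[\lambda,\infty)$. For $x\ge0$, the shrinkage $s_\lambda(x)=x-u_\lambda(x)$ is nonnegative and nondecreasing in $\lambda$. For $x\ge A(\lambda):=2+4\lambda$, it equals the constant $\ell(\lambda):=\lambda-\Gamma(\lambda)$.

Let $\kappa(\lambda)=\sqrt{\ell(\lambda)^2+S(\lambda)}$. Between interpolation points, we have $\ell\ge7\lambda/8$, $\ell'\ge5/8$, and $S'\ge-\lambda/64$. Hence both $\ell$ and $\kappa$ are increasing.

**Step 2: Spending half of the gain on the tails.** Suppressing the argument $\lambda$, define

$$
T=A+\frac1\kappa\log\frac{\kappa+\ell}{\kappa-\ell},\qquad
v_\lambda(x)=\begin{cases}s_\lambda(x),&0\le x\le A,\\[2pt] \kappa\tanh\big(\kappa(T-x)_+/2\big),&x\ge A.\end{cases}
$$

The choice of $T$ makes $v_\lambda$ continuous at $A$, and $0\le v_\lambda\le s_\lambda$. On $[A,\infty)$, the function $v_\lambda$ is nonincreasing and satisfies $v_\lambda^2-2v_\lambda'\le\kappa^2$ almost everywhere.

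The functions $v_\lambda$ are not monotone in $\lambda$, so we take their running supremum:

$$
b_\lambda(x)=\sup_{0<\nu\le\lambda}v_\nu(x),\qquad h(x,\lambda)=x-b_\lambda(x)\qquad(x\ge0).
$$

Extend $h$ to be odd in $x$, and set $h(x,0)=x$ and $h(x,\infty)=0$.

For $\nu\le\lambda$, we have $v_\nu\le s_\nu\le s_\lambda$. So $b_\lambda\le s_\lambda$ on $[0,\infty)$, with equality on $[0,A(\lambda)]$. In particular, $0\le h(x,\lambda)\le x$ for $x\ge0$, and $h(x,\lambda)=0$ for $|x|\le\lambda$. Since $b_\lambda$ is nondecreasing in $\lambda$, the family $h$ is a proper MuSE.

**Step 3: Risk.** Fix $\lambda$, and write $\kappa=\kappa(\lambda)$. On $[A(\lambda),\infty)$, each $v_\nu$ with $\nu\le\lambda$ is nonincreasing, takes values in $[0,\ell(\lambda)]$, and satisfies $v_\nu^2-2v_\nu'\le\kappa^2$. These functions are therefore uniformly Lipschitz. The differential inequality says exactly that

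$$
x\mapsto\operatorname{artanh}(v_\nu(x)/\kappa)+\kappa x/2
$$

is nondecreasing. All these properties pass to the supremum. Thus, on $[A(\lambda),\infty)$, the function $b_\lambda$ is Lipschitz and nonincreasing, and almost everywhere

$$
b_\lambda^2-2b_\lambda'\le\kappa^2=s_\lambda^2-2s_\lambda'+S(\lambda).
$$

Write $h_\lambda=h(\cdot,\lambda)$. By (2) and (A.10),

$$
r(h_\lambda,\mu)\le r(u_\lambda,\mu)+S(\lambda)\le r(\eta_\lambda,\mu)-S(\lambda).
$$

The odd function $h_\lambda-u_\lambda$ is nonnegative on $[0,\infty)$, so (A.10) also gives $\mu\,\mathbb E_\mu[h_\lambda-\eta_\lambda]\ge0$. For $c\in(0,1]$, expanding the squares yields

$$
\begin{aligned}
r(ch_\lambda,\mu)-r(c\eta_\lambda,\mu)
&=c^2\big[r(h_\lambda,\mu)-r(\eta_\lambda,\mu)\big]-2c(1-c)\,\mu\,\mathbb E_\mu[h_\lambda-\eta_\lambda]\\
&\le-c^2S(\lambda).
\end{aligned}
$$

Taking $c=1/(1+\lambda_2)$ proves (iii).

**Step 4: The tail.** As $\nu\to0$, Lemma 2(iv) gives $\Gamma(\nu)=\nu^{2+o(1)}$ and $S(\nu)=\nu^{3+o(1)}$. Hence $\kappa(\nu)\sim\ell(\nu)\sim\nu$, and

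$$
T(\nu)=A(\nu)+\frac1{\kappa(\nu)}\log\frac{(\kappa(\nu)+\ell(\nu))^2}{S(\nu)}\sim\frac{\log(1/\nu)}\nu .
$$

Fix $\lambda$ and $\varepsilon\in(0,1)$, and let $x\to\infty$.

For the upper bound, note that $v_\nu(x)\le\nu\,\mathbb 1(T(\nu)>x)$ when $\nu\le\lambda$ and $x\ge A(\lambda)$. Since $T$ is continuous on $(0,\lambda]$, the inequality $T(\nu)>x$ forces $\nu$ to be small. It then gives $\nu x\le(1+\varepsilon)\log(1/\nu)$. So either $\nu\le1/x$ or $\nu\le(1+\varepsilon)(\log x)/x$. Hence $b_\lambda(x)\le(1+\varepsilon)(\log x)/x$ for large $x$.

For the lower bound, take $\nu=(1-\varepsilon)(\log x)/x$. Then $\kappa(\nu)(T(\nu)-x)\sim\varepsilon\log x\to\infty$, and so $b_\lambda(x)\ge v_\nu(x)\sim\nu$.

Since $\varepsilon$ is arbitrary, $b_\lambda(x)\sim(\log x)/x$.

**Step 5: The penalty.** By Steps 1 and 3, $h_\lambda$ is Lipschitz and maps $[\lambda,\infty)$ strictly increasingly onto $[0,\infty)$. Let $\xi$ be the inverse of this map, and define the penalty

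$$
P_\lambda(u)=\int_0^{|u|}(\xi(z)-z)\,dz .
$$

For $x\ge0$ and $u>0$, the derivative of $\tfrac12(x-u)^2+P_\lambda(u)$ in $u$ is $\xi(u)-x$. This is strictly increasing and starts at $\lambda-x$. So the unique minimizer is $h_\lambda(x)$, which proves (i).

Finally, $\xi(z)-z=b_\lambda(\xi(z))\sim(\log z)/z$ as $z\to\infty$. Integrating gives $P_\lambda(u)\sim\tfrac12\log^2u$, which completes the proof of (ii). □
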